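\documentclass[12pt]{amsart}
\usepackage{amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newtheorem{property}{Property}[section]
\newtheorem{proposition}{Proposition}[section]
\numberwithin{equation}{section}

\title[CONTRACTION OF MEAN DIVERGENCES]{ON THE CONTRACTION OF MEAN DIVERGENCE MEASURES}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Mean of order $t$; Square-root mean; Csisz\'{a}r's $f$-divergence; Contraction coefficient; Operator convexity; Less noisy order.}

\subjclass[2020]{94A17; 26D15; 26E60}

\begin{document}

\begin{abstract}
Taneja arranged five divergence measures, built from the \textit{harmonic}, \textit{geometric}, \textit{arithmetic} and \textit{square-root means}, in a chain of inequalities. We find the best constants with which these inequalities can be strengthened by the \textit{Kullback--Leibler contraction coefficient} of a finite channel. The \textit{square root--geometric mean divergence} has exactly this coefficient on every finite channel. Its generator is not \textit{operator convex}, so it lies outside the theorem of Choi, Ruskai and Seneta. More generally, we give a necessary and sufficient condition on a convex function $f$ for its $f$-divergence to have the Kullback--Leibler coefficient on every finite channel. For the difference of the means of orders $r>s$, where $s\leqslant 1\leqslant r$, the condition is $2(r^2+rs+s^2)\leqslant 3(r+s)+2$. In contrast, we show that operator convexity is necessary for an $f$-divergence to respect the \textit{less noisy order}.
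\end{abstract}

\maketitle

\section{Means of Order $t$ and Their Divergences}

For $a,b>0$ and real $t$, the \textit{mean of order $t$} is
\[
M_t(a,b)=\left(\frac{a^t+b^t}{2}\right)^{1/t}\quad(t\ne0),\qquad M_0(a,b)=\sqrt{ab}.
\]
The orders $-1,0,1,2$ give the harmonic, geometric, arithmetic and square-root means, written $H,G,A,S$.

Throughout, a \textit{pair} $(P,Q)$ consists of two finite probability vectors with the same support. Letters outside the support are left out of all sums. For $r>s$ put
\[
M_{r,s}(P\|Q)=\sum_i\left[M_r(p_i,q_i)-M_s(p_i,q_i)\right].
\]
Taneja \cite{tan} studied the \textit{mean divergence measures}
\begin{gather*}
M_{SA}=M_{2,1},\qquad M_{SG}=M_{2,0},\qquad M_{SH}=M_{2,-1},\\
h=M_{1,0},\qquad \Delta=2M_{1,-1}.
\end{gather*}
The last two are the \textit{Hellinger} and \textit{triangular discriminations}. His Theorem 5.1 contains the chain
\begin{equation}
\label{chain}
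M_{SA}\leqslant\frac13M_{SH}\leqslant\frac14\Delta\leqslant\frac12M_{SG}\leqslant h.
\end{equation}

All five measures are of Csisz\'{a}r's form \cite{csi},
\[
C_f(P\|Q)=\sum_i q_i f\left(\frac{p_i}{q_i}\right).
\]
We call $f$ a \textit{generator} if $f:(0,\infty)\to[0,\infty)$ is convex, $f(1)=0$ and $f\not\equiv0$. Any non-affine convex function vanishing at $1$ becomes a generator when a supporting line at $1$ is subtracted, and this does not change $C_f$. If $s\leqslant1\leqslant r$ and $s<r$, then $M_r$ is convex and $M_s$ is concave, so $M_{r,s}$ has the generator
\[
f_{r,s}(x)=M_r(x,1)-M_s(x,1).
\]

\section{Contraction Coefficients}

A \textit{channel} is a finite stochastic matrix $K$ with at least two rows. It sends $P$ to $PK$. Convexity of $f$ gives $C_f(PK\|QK)\leqslant C_f(P\|Q)$, and the \textit{contraction coefficient}
\[
\eta_f(K)=\sup\left\{\frac{C_f(PK\|QK)}{C_f(P\|Q)}:\ C_f(P\|Q)>0\right\}
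\]
measures how much this can be improved. Admitting distributions with different supports and finite divergence gives the same number, as one sees by mixing both with a small multiple of the uniform distribution. We write $\eta(K)$ for the coefficient of the $\chi^2$-divergence, whose generator is $(x-1)^2$.

Ahlswede and G\'{a}cs \cite{ahg} showed that $\eta(K)$ is also the coefficient of the Kullback--Leibler divergence. For smooth $f$ with $f''(1)>0$, the number $\eta_f(K)$ lies between $\eta(K)$ and Dobrushin's coefficient \cite{coh,pow,rag}. Choi, Ruskai and Seneta \cite{crs} proved that
\begin{equation}
\label{equal}
\eta_f(K)=\eta(K)\quad\text{for every channel }K
\end{equation}
whenever $f$ is \textit{operator convex}, that is, convex on positive definite matrices of every size. Makur and Zheng \cite{maz} survey the subject and extend this theorem to the less noisy order under the same hypothesis. Operator convexity is the widest earlier sufficient condition for (\ref{equal}) known to us, and we know of no earlier characterization. It covers $\Delta$ and $h$, but none of the three measures in (\ref{chain}) that contain the square-root mean.

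We ask how far an inequality $D\leqslant D'$ taken from (\ref{chain}) can be strengthened in the form
\begin{equation}
\label{strong}
D(PK\|QK)\leqslant\beta\,\eta(K)\,D'(P\|Q).
\end{equation}
Theorem \ref{best} determines the best $\beta$ for any two generators, and Theorem \ref{char} characterizes the generators satisfying (\ref{equal}). Neither theorem assumes smoothness. In Section 5 we find that $M_{SG}$ satisfies (\ref{equal}), while the coefficients of $M_{SA}$ and $M_{SH}$ can exceed $\eta$, with sharp factors $(1+\sqrt2)/2$ and $3/(2\sqrt2)$. Section 6 treats all orders $s\leqslant1\leqslant r$, and shows that $M_{SG}$ lies on the boundary of the region where (\ref{equal}) holds. Section 7 shows that the hypothesis of Makur and Zheng cannot be weakened.

\section{Best Constants for Csisz\'{a}r's $f$-Divergence}

Fix $0<a<1<b$. For $x\in[a,b]$ and $u,v>0$, put
\[
H_x(u,v)=\left(\frac{b-x}{(b-a)u}+\frac{x-a}{(b-a)v}\right)^{-1},\qquad L(u,v)=(1-a)u+(b-1)v.
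\]
Thus $H_x$ is a weighted harmonic mean, with $H_a=u$ and $H_b=v$. We extend both functions by continuity to $u,v\geqslant0$. In $(u,v)$, the function $H_x$ is concave, homogeneous of degree one, and at most $\max\{u,v\}$.

The \textit{pair of type $(a,b)$} is the pair on two letters with likelihood ratios $a$ and $b$:
\[
Q=\left(\frac{b-1}{b-a},\frac{1-a}{b-a}\right),\qquad P=(aq_1,bq_2).
\]
For a generator $g$ it satisfies $C_g(P\|Q)=\gamma\,d_g(a,b)$, where
\[
\gamma=\frac{(1-a)(b-1)}{b-a},\qquad d_g(a,b)=\frac{g(a)}{1-a}+\frac{g(b)}{b-1}.
\]

The next property restates, in our coordinates, the known expression of $\eta$ for two inputs through Le Cam divergences \cite[Appendix B]{pow}.

\begin{property}\label{two}
Let $(P,Q)$ be of type $(a,b)$, and let $K$ have two rows. Put $\mu_j=(QK)_j$ and $x_j=(PK)_j/(QK)_j$. Then $x_j\in[a,b]$, and
\begin{equation}
\label{etatwo}
\eta(K)=\sup_{u,v>0}\frac{\sum_j\mu_j(x_j-1)^2H_{x_j}(u,v)}{\gamma\,L(u,v)}.
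\end{equation}
Every finite list of numbers $\mu_j\geqslant0$, $x_j\in[a,b]$ with $\sum\mu_j=\sum\mu_jx_j=1$ arises from such a channel.
\end{property}

\begin{proof}
Each $x_j$ is an average of $a$ and $b$. As $u,v>0$ vary, $\ell(x)=1/H_x(u,v)$ runs through all affine functions positive on $[a,b]$. By homogeneity we may take $\ell(x)=1+\theta(x-1)$. Then
\[
W=(q_1\ell(a),q_2\ell(b))=Q+\theta(P-Q)
\]
runs through all positive distributions on two letters, and $(WK)_j=\mu_j\ell(x_j)$. Any other such distribution is $V=W+\rho(P-Q)$ for some $\rho\ne0$. We have $\chi^2(V\|W)=\rho^2\gamma L(u,v)$ and
\begin{equation}
\label{chi}
\chi^2(VK\|WK)=\rho^2\sum_j\mu_j\frac{(x_j-1)^2}{\ell(x_j)}.
\end{equation}
This gives (\ref{etatwo}). For the last assertion take
\[
K_{1j}=\mu_j\frac{b-x_j}{b-1},\qquad K_{2j}=\mu_j\frac{x_j-a}{1-a}.\qedhere
\]
\end{proof}

For a generator $f$ put
\[
\psi_f(x)=\frac{f(x)}{(x-1)^2},\qquad x\ne1.
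\]
Call a point $(u,v)$ with $u,v\geqslant0$ \textit{admissible} if $\psi_f(x)\leqslant H_x(u,v)$ for all $x\in[a,b]$, $x\ne1$. The admissible points form a closed set. Let $m_f(a,b)$ be the minimum of $L$ on this set, with $m_f(a,b)=\infty$ if the set is empty.

\begin{theorem}\label{best}
Let $f,g$ be generators and $0<\beta<\infty$. The following statements are equivalent.
\begin{itemize}
\item[(i)] For all channels and all pairs,
\begin{equation}
\label{fg}
C_f(PK\|QK)\leqslant\beta\,\eta(K)\,C_g(P\|Q).
\end{equation}
\item[(ii)] Inequality (\ref{fg}) holds for all $2\times3$ channels and all pairs.
\item[(iii)] $m_f(a,b)\leqslant\beta\,d_g(a,b)$ whenever $0<a<1<b$.
\end{itemize}
\end{theorem}

Clearly (i) implies (ii). Two propositions supply the other implications.

\begin{proposition}
Statement (iii) implies statement (i).
\end{proposition}

\begin{proof}
First let $(P,Q)$ be of type $(a,b)$. Choose an admissible point with $L(u,v)\leqslant\beta d_g(a,b)$. By (\ref{etatwo}), and by continuity if $uv=0$,
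\begin{align*}
C_f(PK\|QK)&\leqslant\sum_j\mu_j(x_j-1)^2H_{x_j}(u,v)\\
&\leqslant\eta(K)\,\gamma L(u,v)\leqslant\beta\,\eta(K)\,C_g(P\|Q).
\end{align*}

We pass to an arbitrary pair by the argument of Ordentlich and Polyanskiy \cite{orp}. Put $y_i=p_i/q_i$. Consider the polytope of probability vectors $Q'$ which are carried by the support of $Q$ and satisfy $\sum y_iq_i'=1$. For such $Q'$ put $P'=(y_iq_i')$. The function
\[
Q'\mapsto C_f(P'K\|Q'K)-\beta\,\eta(K)\,C_g(P'\|Q')
\]
is convex, since its first term is convex and its second is linear. At a vertex, either $P'=Q'$ is a point mass, or $(P',Q')$ is of some type $(a,b)$ on two of the letters. Deleting rows of $K$ does not increase $\eta$, so the function is nonpositive at every vertex. It is therefore nonpositive at $Q$.
\end{proof}

\begin{proposition}
If $m_f(a,b)>\beta\,d_g(a,b)$, then (\ref{fg}) fails for the pair of type $(a,b)$ and some $2\times3$ channel.
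\end{proposition}

\begin{proof}
Choose $m$ with $\beta d_g(a,b)<m<m_f(a,b)$, and let $\Sigma$ be the segment $\{u,v\geqslant0:L(u,v)=m\}$. By concavity, the sets
\[
I_x=\{(u,v)\in\Sigma:H_x(u,v)\geqslant\psi_f(x)\},\qquad x\in[a,b]\setminus\{1\},
\]
are compact intervals, possibly empty. They have no common point. Hence $I_{x_1}\cap I_{x_2}=\emptyset$ for some $x_1,x_2$, by Helly's theorem on a line.

Consider the points $(y_1,y_2)$ for which some $(u,v)\in\Sigma$ satisfies
\[
y_j\leqslant H_{x_j}(u,v)-\psi_f(x_j),\qquad j=1,2.
\]
They form a closed convex set which misses the origin and is preserved by decreasing either coordinate. Strict separation gives $\lambda_1,\lambda_2\geqslant0$ with $\sum\lambda_jH_{x_j}<\sum\lambda_j\psi_f(x_j)$ on $\Sigma$. The right side is positive. After rescaling the $\lambda_j$ and using homogeneity, we obtain
\begin{equation}
\label{sep}
\sum_{j=1}^2\lambda_j\psi_f(x_j)=m,\qquad \sum_{j=1}^2\lambda_jH_{x_j}(u,v)\leqslant L(u,v)\quad(u,v\geqslant0).
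\end{equation}

For small $\varepsilon>0$ put $\mu_j=\varepsilon\lambda_j/(x_j-1)^2$ for $j=1,2$, and $\mu_3=1-\mu_1-\mu_2$. Define $x_3$ by $\sum_{j=1}^3\mu_jx_j=1$. Then $x_3=1+O(\varepsilon)$, so Property \ref{two} provides a $2\times3$ channel $K$ with these data. Since $H_{x_3}\leqslant L/\min\{1-a,b-1\}$, relations (\ref{etatwo}) and (\ref{sep}) give $\gamma\,\eta(K)\leqslant\varepsilon+O(\varepsilon^2)$. Thus
\[
\beta\,\eta(K)\,C_g(P\|Q)\leqslant\varepsilon\beta\,d_g(a,b)+O(\varepsilon^2).
\]
On the other hand, $f(x_3)\geqslant0$ and (\ref{sep}) give $C_f(PK\|QK)\geqslant\varepsilon m$. So (\ref{fg}) fails for small $\varepsilon$.
\end{proof}

\section{Divergences with the Kullback--Leibler Coefficient}

When $f(x)>0$ for all $x\ne1$, we write
\[
R_f(x)=\frac{1}{\psi_f(x)}=\frac{(x-1)^2}{f(x)}.
\]
The condition for (\ref{equal}) is that $R_f$ lie above each of its chords whose ends are on opposite sides of $1$.

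\begin{theorem}\label{char}
For a generator $f$ the following statements are equivalent.
\begin{itemize}
\item[(i)] $\eta_f(K)=\eta(K)$ for every channel $K$.
\item[(ii)] $\eta_f(K)\leqslant\eta(K)$ for every $2\times3$ channel $K$.
\item[(iii)] We have $f(x)>0$ for $x\ne1$, and
\begin{equation}
\label{chord}
R_f(x)\geqslant\frac{b-x}{b-a}R_f(a)+\frac{x-a}{b-a}R_f(b)
\end{equation}
whenever $0<a<1<b$, $a<x<b$ and $x\ne1$.
\end{itemize}
\end{theorem}

\begin{proof}
Every admissible point has $u\geqslant\psi_f(a)$ and $v\geqslant\psi_f(b)$, while $d_f(a,b)=L(\psi_f(a),\psi_f(b))$. Hence $m_f(a,b)\leqslant d_f(a,b)$ holds exactly when $(\psi_f(a),\psi_f(b))$ is itself admissible, that is, when
\begin{equation}
\label{harm}
\psi_f(x)\leqslant H_x(\psi_f(a),\psi_f(b)),\qquad x\in[a,b]\setminus\{1\}.
\end{equation}

Assume (ii). Theorem \ref{best}, with $g=f$ and $\beta=1$, gives (\ref{harm}) for all $a<1<b$. If $f(a)=0$ for some $a<1$, then (\ref{harm}) forces $f=0$ on $(a,\infty)$. If $f(b)=0$ for some $b>1$, it forces $f=0$ on $(0,b)$. Each case leads to the other, and so to $f\equiv0$, which is excluded. We may therefore take reciprocals in (\ref{harm}), and this gives (iii).

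Assume (iii). Then (\ref{harm}) holds, and Theorem \ref{best} gives $\eta_f\leqslant\eta$ on every channel. For the reverse inequality, take $a<x<1$ in (\ref{chord}) and let $b\downarrow1$. We get
\[
R_f(x)\geqslant\frac{x-a}{1-a}\,\limsup_{b\downarrow1}R_f(b).
\]
So this upper limit is finite and is at most $\liminf_{x\uparrow1}R_f(x)$. The same holds with the two sides of $1$ exchanged. Thus $R_f$ has a finite limit $R_f(1)$ at $1$, which is positive by (\ref{chord}). Consequently
\begin{equation}
\label{local}
\lim_{\varepsilon\to0}\varepsilon^{-2}\,C_f\big(Q+\varepsilon(P-Q)\,\|\,Q\big)=\frac{\chi^2(P\|Q)}{R_f(1)}.
\end{equation}
Applying this before and after the channel gives $\eta_f\geqslant\eta$. This proves (i), and (i) clearly implies (ii).
\end{proof}

For smooth generators there is a test in terms of derivatives.

\begin{property}\label{smooth}
Let $f$ be a generator of class $C^4$ with $f''>0$. Consider the inequality
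\begin{equation}
\label{diff}
3f''(x)f^{(4)}(x)\geqslant4f'''(x)^2,
\end{equation}
which says that $(f'')^{-1/3}$ has a nonpositive second derivative at $x$.
\begin{itemize}
\item[(i)] If (\ref{equal}) holds, then (\ref{diff}) holds at $x=1$.
\item[(ii)] If (\ref{diff}) holds for all $x>0$, then (\ref{equal}) holds.
\end{itemize}
\end{property}

\begin{proof}
Since $f(1)=f'(1)=0$, Taylor's formula gives, for any affine function $\ell$,
\begin{equation}
\label{taylor}
\ell(x)^2\psi_f(x)=\int_0^1(1-\rho)\,(\ell^2f)''\big(1+\rho(x-1)\big)\,d\rho.
\end{equation}

(i) Taking $\ell=1$, we see that $\psi_f$ extends to a positive $C^2$ function with
\[
\psi_f(1)=\frac{f''(1)}{2},\qquad\psi_f'(1)=\frac{f'''(1)}{6},\qquad\psi_f''(1)=\frac{f^{(4)}(1)}{12}.
\]
By (\ref{chord}), $2R_f(1)\geqslant R_f(1-\delta)+R_f(1+\delta)$ for small $\delta$. Hence $R_f''(1)\leqslant0$, that is, $\psi_f(1)\psi_f''(1)\geqslant2\psi_f'(1)^2$. This is (\ref{diff}) at $1$.

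(ii) Let $a<1<b$, and let $\ell$ be the affine function agreeing with $R_f$ at $a$ and $b$. By (\ref{diff}),
\[
(\ell^2f)^{(4)}=\ell^2f^{(4)}+8\ell\ell'f'''+12(\ell')^2f''\geqslant0.
\]
So $(\ell^2f)''$ is convex, and by (\ref{taylor}) so is $\ell^2\psi_f$. The latter function equals $\ell$ at $a$ and $b$, and is therefore at most $\ell$ on $[a,b]$. As $\ell>0$ there, we get $\ell\leqslant R_f$ on $[a,b]$, which is (\ref{chord}).
\end{proof}

\begin{remark}
\begin{itemize}
\item[(i)] For $f$ as in Property \ref{smooth}, Hansen and Tomiyama \cite{hat} proved that $(f'')^{-1/3}$ is concave if and only if $f$ is convex on positive definite $2\times2$ matrices. For such $f$, then, matrices of size two suffice in the theorem of \cite{crs}. The device of multiplying $f$ by a square is borrowed from the theory of matrix monotone and convex functions; see Hein\"{a}vaara \cite{hei}.
\item[(ii)] Inequality (\ref{diff}) for $f(\lambda x)-f(\lambda)$ at $x$ is inequality (\ref{diff}) for $f$ at $\lambda x$. So, for the same class of $f$, the divergences of all these dilates, $\lambda>0$, satisfy (\ref{equal}) if and only if $f$ is convex on $2\times2$ matrices.
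\item[(iii)] Smoothness is not necessary for (\ref{equal}). Theorem \ref{char} applies to $(x-1)^2/R(x)$ for every positive concave $R$, for instance $R(x)=\min\{x,2\}$.
\end{itemize}
\end{remark}

\section{Contraction of the Five Mean Divergence Measures}

In the following examples $A,G,S$ denote the means of $x$ and $1$. They satisfy $S^2-A^2=A^2-G^2=(x-1)^2/4$.

\begin{example}\label{exone}
For $\Delta$ we have $R_f=2A$, and for $h$ we have $R_f=4(A+G)$. Both functions are concave. We recover the known equalities $\eta_\Delta=\eta_h=\eta$.
\end{example}

\begin{example}\label{extwo}
For $M_{SG}$ we have $R_f=2(S+G)$, and
\[
(S+G)''=\frac14\left(\frac1{S^3}-\frac1{G^3}\right)\leqslant0.
\]
Hence $\eta_{SG}=\eta$ on every channel. This inequality between second derivatives is the one by which Taneja proves $M_{SG}\leqslant2h$ \cite[Proposition 5.4]{tan}.

An operator convex function on $(0,\infty)$ extends holomorphically to $\mathbb{C}\setminus(-\infty,0]$; see \cite[Chapter V]{bha}. The generator $S-G$ has branch points at $\pm i$, so it is not operator convex.
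\end{example}

\begin{example}
For $M_{SA}$ we have $R_f=4(S+A)$, which is strictly convex. Hence (\ref{equal}) fails.
\end{example}

We can say exactly how large the failure is.

\begin{theorem}\label{five}
For every channel $K$, with $\eta=\eta(K)$, we have
\begin{equation}
\label{order}
\eta_{SA}(K)\geqslant\eta_{SH}(K)\geqslant\eta_\Delta(K)=\eta_{SG}(K)=\eta_h(K)=\eta
\end{equation}
and
\begin{equation}
\label{curves}
\eta_{SA}(K)\leqslant\frac{\sqrt{1+\eta}-1}{\sqrt2-1},\qquad
\eta_{SH}(K)\leqslant\frac{\sqrt{1+\eta}-1+\eta}{\sqrt2}.
\end{equation}
For each $\eta\in[0,1]$, a binary symmetric channel gives equality in both parts of (\ref{curves}).

If $D\leqslant D'$ are members of the chain (\ref{chain}), possibly the same, then the least $\beta$ for which (\ref{strong}) holds for all channels and pairs is
\begin{equation}
\label{table}
\beta=\begin{cases}
(1+\sqrt2)/2, & D'=M_{SA},\\
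3/(2\sqrt2), & D'=\frac13M_{SH},\\
1, & D'=\frac14\Delta,\ \frac12M_{SG}\text{ or }h.
\end{cases}
\end{equation}
\end{theorem}

We first record a consequence of Sibson's formula \cite{sib} for the information radius of order two.

\begin{proposition}\label{radius}
The measure $Z=(1+M_{SA})^2-1$ satisfies
\[
Z(PK\|QK)\leqslant\eta(K)\,Z(P\|Q),\qquad 0\leqslant Z\leqslant\frac12\Delta\leqslant1.
\]
\end{proposition}

\begin{proof}
Let $W$ have the same support as $P$ and $Q$. The Cauchy--Schwarz inequality gives
\[
\frac{\chi^2(P\|W)+\chi^2(Q\|W)}{2}=\sum_i\frac{S(p_i,q_i)^2}{w_i}-1\geqslant Z(P\|Q),
\]
with equality when $w_i$ is proportional to $S(p_i,q_i)$. Choose this $W$, and apply the inequality to $PK,QK,WK$. The first assertion follows from the definition of $\eta(K)$.

Next put $\alpha_i=(p_i+q_i)/2$ and $\delta_i=(p_i-q_i)/(p_i+q_i)$. Then $1+M_{SA}=\sum\alpha_i\sqrt{1+\delta_i^2}$ and $\frac12\Delta=\sum\alpha_i\delta_i^2\leqslant1$. Jensen's inequality gives $Z\leqslant\frac12\Delta$.
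\end{proof}

\begin{proof}[Proof of Theorem \ref{five}]
The equalities in (\ref{order}) come from Examples \ref{exone} and \ref{extwo}. Relation (\ref{local}) holds for $M_{SA}$ and $M_{SH}$ by Taylor's formula, so their coefficients are at least $\eta$. Since $M_{SH}=M_{SA}+\frac12\Delta$, we have $\eta_{SH}\leqslant\max\{\eta_{SA},\eta\}=\eta_{SA}$.

For $k=0,1$ put
\[
D_k=M_{SA}+\frac k2\Delta,\qquad\varphi_k(z)=\sqrt{1+z}-1+kz.
\]
Thus $D_0=M_{SA}$ and $D_1=M_{SH}$. With $z=Z(P\|Q)$ and $y=\frac12\Delta(P\|Q)$, Proposition \ref{radius} and $\eta_\Delta=\eta$ give $z\leqslant y\leqslant1$ and
\begin{align*}
D_k(P\|Q)&=\varphi_k(z)+k(y-z),\\
D_k(PK\|QK)&\leqslant\varphi_k(\eta z)+k\eta(y-z).
\end{align*}
To prove (\ref{curves}) it is therefore enough to show, for $0<\eta,z\leqslant1$, that
\[
\eta\leqslant\frac{\varphi_k(\eta)}{\varphi_k(1)}\qquad\text{and}\qquad\frac{\varphi_k(\eta z)}{\varphi_k(z)}\leqslant\frac{\varphi_k(\eta)}{\varphi_k(1)}.
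\]
The first inequality holds because $\varphi_k$ is concave and $\varphi_k(0)=0$. For the second, put $\sigma=\sqrt{1+z}$. Then
\[
\frac{z\varphi_0'(z)}{\varphi_0(z)}=\frac{\sigma+1}{2\sigma},\qquad
\frac{z\varphi_1'(z)}{\varphi_1(z)}=1-\frac{\sigma-1}{2\sigma(\sigma+2)}.
\]
Both expressions decrease for $1<\sigma\leqslant\sqrt2$. Hence the logarithmic derivative of $\varphi_k(\eta z)/\varphi_k(z)$ is nonnegative on $(0,1]$, as required.

Now let $K$ have the rows
\[
P_\theta=\left(\frac{1+\theta}2,\frac{1-\theta}2\right),\qquad Q_\theta=\left(\frac{1-\theta}2,\frac{1+\theta}2\right),\qquad0\leqslant\theta\leqslant1.
\]
This channel multiplies $\chi^2(P\|Q)$ by $\theta^2q_1q_2/\big((QK)_1(QK)_2\big)$. The factor is at most $\theta^2$, with equality for uniform $Q$, so $\eta=\theta^2$. As $P\to(1,0)$ and $Q\to(0,1)$, we have
\[
D_k(P\|Q)\to\varphi_k(1),\qquad D_k(PK\|QK)\to\varphi_k(\theta^2).
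\]
So equality holds in (\ref{curves}).

The constants (\ref{table}) are valid by (\ref{chain}), (\ref{order}), (\ref{curves}) and $\sqrt{1+\eta}-1\leqslant\eta/2$. To see that they are least, note that every member $D$ of (\ref{chain}) satisfies $D(P_\theta\|Q_\theta)\sim\theta^2/2$ as $\theta\to0$. The preceding example then gives $\beta\geqslant1/(2\varphi_0(1))$ for $D'=M_{SA}$, and $\beta\geqslant3/(2\varphi_1(1))$ for $D'=\frac13M_{SH}$. These are the stated values. In the remaining cases, the identity channel and the pairs $(P_\theta,Q_\theta)$ give $\beta\geqslant1$.
\end{proof}

\section{Differences of Means of Other Orders}

\begin{theorem}\label{ellipse}
Let $s\leqslant1\leqslant r$ and $s<r$. The measure $M_{r,s}$ has contraction coefficient $\eta(K)$ on every channel $K$ if and only if
\begin{equation}
\label{ell}
2(r^2+rs+s^2)\leqslant3(r+s)+2.
\end{equation}
If in addition $r>1$, then $f_{r,s}$ is not operator convex, whether or not (\ref{ell}) holds.
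\end{theorem}

The point of the proof is that, for these generators, inequality (\ref{diff}) at $x=1$ implies it everywhere. Put $x=e^{2\tau}$ and
\[
B_{t,k}(\tau)=(\cosh t\tau)^{1/t-k}\quad(t\ne0),\qquad B_{0,k}=1.
\]
These functions are even and equal to $1$ at $\tau=0$, and
\begin{equation}
\label{logder}
(\ln B_{t,k})'(\tau)=(1-kt)\tanh t\tau.
\end{equation}
Direct differentiation gives
\[
\frac{d^2}{dx^2}M_t(x,1)=\frac{t-1}{4}\,x^{t-2}M_t(x,1)^{1-2t}=\frac{t-1}{4}\,e^{-3\tau}B_{t,2}(\tau).
\]
Therefore
\begin{equation}
\label{F}
f_{r,s}''(x)=\frac14e^{-3\tau}F(\tau),\qquad F=(r-1)B_{r,2}+(1-s)B_{s,2}>0.
\end{equation}
For a positive function $\Phi$ of $\tau$, and for real $t$, define
\[
N(\Phi)=\Phi''+3\Phi-\frac{4(\Phi')^2}{3\Phi},\qquad c(t)=(t^2-1)(3-2t).
\]

\begin{proposition}\label{reduce}
Inequality (\ref{diff}) for $f_{r,s}$ at $x=e^{2\tau}$ is equivalent to $N(F)(\tau)\geqslant0$. Moreover,
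\begin{equation}
\label{super}
N(F)\geqslant(r-1)N(B_{r,2})+(1-s)N(B_{s,2}),
\end{equation}
where
\begin{equation}
\label{NB}
N(B_{t,2})=(1+t)\,B_{t,4}\left[3-2t+\frac43(2-t)\sinh^2t\tau\right],
\end{equation}
and
\begin{equation}
\label{atzero}
N(F)(0)=c(r)-c(s)=(r-s)\left[2+3(r+s)-2(r^2+rs+s^2)\right].
\end{equation}
\end{proposition}

\begin{proof}
By (\ref{F}), $(f_{r,s}'')^{-1/3}$ is a positive constant times $e^\tau F^{-1/3}$. For any smooth $\Phi$ we have $\frac{d^2}{dx^2}(e^\tau\Phi)=\frac14e^{-3\tau}(\Phi''-\Phi)$. For $\Phi=F^{-1/3}$,
\[
\Phi''-\Phi=-\frac13F^{-4/3}N(F).
\]
This proves the first assertion.

The operator $N$ is positively homogeneous, and by the Cauchy--Schwarz inequality
\[
\frac{(\Phi_1'+\Phi_2')^2}{\Phi_1+\Phi_2}\leqslant\frac{(\Phi_1')^2}{\Phi_1}+\frac{(\Phi_2')^2}{\Phi_2}.
\]
This gives (\ref{super}). Equality holds at $\tau=0$, where the first derivatives vanish. With $T=\tanh t\tau$, formula (\ref{logder}) gives
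\begin{align*}
\frac{N(B_{t,2})}{B_{t,2}}&=3+t(1-2t)(1-T^2)-\frac13(1-2t)^2T^2\\
&=(1+t)\left[(3-2t)(1-T^2)+\frac43(2-t)T^2\right].
\end{align*}
This is (\ref{NB}), and (\ref{atzero}) follows on putting $\tau=0$.
\end{proof}

\begin{proposition}\label{global}
If $c(r)\geqslant c(s)$, then $N(F)\geqslant0$ everywhere.
\end{proposition}

\begin{proof}
By evenness we may take $\tau\geqslant0$. If $r\leqslant\frac32$ and $s\geqslant-1$, both terms on the right of (\ref{super}) are nonnegative by (\ref{NB}).

In the remaining cases we shall have $r\ne\frac32$, and (\ref{super}) can be written as
\[
N(F)\geqslant c(r)E_r-c(s)E_s=\big(c(r)-c(s)\big)E_s+c(r)(E_r-E_s),
\]
where
\[
E_t=B_{t,4}\left(1+\omega_t\sinh^2t\tau\right),\qquad\omega_t=\frac{8-4t}{9-6t}.
\]
Since $s\leqslant1$, we have $\omega_s>0$ and $E_s\geqslant B_{s,4}>0$. It remains to show that $c(r)(E_r-E_s)\geqslant0$. Note that $E_t\leqslant B_{t,2}$ when $\omega_t\leqslant1$, and $E_t\geqslant B_{t,2}$ when $\omega_t\geqslant1$.

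(i) Let $\frac32<r\leqslant2$. Then $c(s)\leqslant c(r)<0$, so $|s|<1$. Also $\omega_r\leqslant0$. We have $|1-4s|\leqslant5\leqslant4r-1$ and $|\tanh s\tau|\leqslant\tanh r\tau$. Integrating (\ref{logder}) from $0$, we get
\[
E_r\leqslant B_{r,4}\leqslant B_{s,4}\leqslant E_s.
\]

(ii) Let $r>2$. Then $c(s)\leqslant c(r)<-3$. Since $c(s)+3=s(2-s)(2s+1)$ and $s\leqslant1$, it follows that $-\frac12<s<0$. Now $\omega_r\leqslant1$ and $|1-4s|\leqslant3\leqslant2r-1$, so (\ref{logder}) gives
\[
E_r\leqslant B_{r,2}\leqslant B_{s,4}\leqslant E_s.
\]

(iii) Let $s<-1$. Then $c(r)\geqslant c(s)>0$, so $1<r<\frac32$ and $\omega_s\leqslant1\leqslant\omega_r$. Concavity of $\tanh$ on $[0,\infty)$ gives
\[
(2r-1)\tanh r\tau\leqslant r(2r-1)\tanh\tau\leqslant3\tanh\tau\leqslant(1-2s)\tanh|s|\tau.
\]
By (\ref{logder}), $E_s\leqslant B_{s,2}\leqslant B_{r,2}\leqslant E_r$.

In all three cases $c(r)(E_r-E_s)\geqslant0$.
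\end{proof}

\begin{proof}[Proof of Theorem \ref{ellipse}]
By Proposition \ref{reduce}, condition (\ref{ell}) is inequality (\ref{diff}) at $x=1$. By Proposition \ref{global}, it implies (\ref{diff}) for all $x>0$. The first assertion now follows from Property \ref{smooth}.

Let $r>1$. If $f_{r,s}$ were operator convex, then by (\ref{F}) the function $F$ would extend holomorphically to $|\operatorname{Im}\tau|<\pi/2$. Its defining formula is holomorphic for $|\operatorname{Im}\tau|<\vartheta_0$, where $\vartheta_0=\pi/(2\max\{r,|s|\})<\pi/2$. At $\tau=i\vartheta$, $0<\vartheta<\vartheta_0$, both terms of $F$ are nonnegative. At least one of them tends to infinity as $\vartheta\uparrow\vartheta_0$, since it is a positive multiple of a negative power of a cosine tending to zero. This is a contradiction.
\end{proof}

\begin{remark}
The orders $(2,0)$ of $M_{SG}$ give equality in (\ref{ell}). For $s=0$ and $r\geqslant1$ the condition reads $r\leqslant2$. Thus the square-root mean in Example \ref{extwo} cannot be replaced by a mean of any higher order. For $s=1$ the largest possible order is $r=\frac32$.
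\end{remark}

\section{Comparison with the Less Noisy Order}

Let $K$ and $K'$ have the same inputs. Following K\"{o}rner and Marton \cite{kom}, $K$ is \textit{less noisy} than $K'$ if
\begin{equation}
\label{ln}
C_f(PK\|QK)\geqslant C_f(PK'\|QK')\quad\text{for all pairs }(P,Q)
\end{equation}
holds for the Kullback--Leibler divergence. Makur and Polyanskiy \cite{map} proved that (\ref{ln}) for the $\chi^2$-divergence defines the same order. Makur and Zheng \cite{maz} proved this for every non-affine operator convex $f$. The theorem of \cite{crs} corresponds to the case where $K$ is an erasure channel. One might therefore expect the condition of Theorem \ref{char} to suffice here too, but it does not.

\begin{theorem}\label{lessnoisy}
If a generator $f$ is not operator convex, then there are channels $K,K'$ with two inputs such that $K$ is less noisy than $K'$ and (\ref{ln}) fails.
\end{theorem}

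\begin{proof}
Choose $0<a<1<b$ such that $f$ is not operator convex on $[a,b]$. Let $\mathcal{C}$ be the closed convex cone in $C[a,b]$ generated by all affine functions and by the functions
\[
g_\ell(x)=\frac{(x-1)^2}{\ell(x)},\qquad\ell(x)=1+\theta(x-1)>0\text{ on }[a,b].
\]
Each $g_\ell$ is either $(x-1)^2$ or $\theta^{-2}(\ell-2+1/\ell)$, and so is operator convex on $[a,b]$. Uniform limits preserve operator convexity. Hence $f\notin\mathcal{C}$.

By the Hahn--Banach theorem there is a finite signed measure $\lambda$ on $[a,b]$ which annihilates the affine functions and satisfies
\[
\int f\,d\lambda<0,\qquad\int g_\ell\,d\lambda\geqslant0\quad\text{for all }\ell.
\]
Its positive and negative parts $\lambda^\pm$ have the same mass $m$ and the same first moment. For small $\varepsilon>0$ we can therefore choose $x_0$ near $1$ so that
\[
\mu=\varepsilon\lambda^++(1-\varepsilon m)\delta_{x_0},\qquad\nu=\varepsilon\lambda^-+(1-\varepsilon m)\delta_{x_0}
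\]
are probability measures on $[a,b]$ with mean $1$. They satisfy
\begin{equation}
\label{munu}
\int f\,d\mu<\int f\,d\nu,\qquad\int g_\ell\,d\mu\geqslant\int g_\ell\,d\nu\quad\text{for all }\ell.
\end{equation}

We next make the supports finite. Partition $[a,b]$ into short intervals. In each interval, move the mass of $\mu$ to the two endpoints without changing its barycentre, and move the mass of $\nu$ to its barycentre. Since $g_\ell$ is convex, the second part of (\ref{munu}) is preserved. Since $f$ is uniformly continuous on $[a,b]$, so is the first part when the partition is fine enough.

Property \ref{two} turns the new $\mu$ and $\nu$ into channels $K$ and $K'$. By (\ref{chi}) and (\ref{munu}), inequality (\ref{ln}) holds for the $\chi^2$-divergence, so $K$ is less noisy than $K'$. By the first part of (\ref{munu}), it fails for $f$ at the pair of type $(a,b)$.
\end{proof}

\begin{remark}
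Together with \cite{maz}, Theorem \ref{lessnoisy} shows that a generator defines the less noisy order exactly when it is operator convex. The five measures in (\ref{chain}) thus fall into three classes.
\begin{itemize}
\item[(i)] The measures $\Delta$ and $h$ satisfy (\ref{equal}) and respect the less noisy order.
\item[(ii)] The measure $M_{SG}$ satisfies (\ref{equal}) but does not respect that order.
\item[(iii)] The measures $M_{SA}$ and $M_{SH}$ have neither property.
\end{itemize}
\end{remark}

\begin{thebibliography}{99}
\setlength{\itemsep}{5pt}

\bibitem{ahg} R. AHLSWEDE and P. G\'{A}CS, Spreading of Sets in Product Spaces and Hypercontraction of the Markov Operator, \textit{Ann. Probab.}, \textbf{4}(1976), 925-939.

\bibitem{bha} R. BHATIA, \textit{Matrix Analysis}, Springer-Verlag, New York, 1997.

\bibitem{crs} M.-D. CHOI, M.B. RUSKAI and E. SENETA, Equivalence of Certain Entropy Contraction Coefficients, \textit{Linear Algebra Appl.}, \textbf{208/209}(1994), 29-36.

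\bibitem{coh} J.E. COHEN, Y. IWASA, GH. RAUTU, M.B. RUSKAI, E. SENETA and GH. ZBAGANU, Relative Entropy under Mappings by Stochastic Matrices, \textit{Linear Algebra Appl.}, \textbf{179}(1993), 211-235.

\bibitem{csi} I. CSISZ\'{A}R, Information-Type Measures of Difference of Probability Distributions and Indirect Observations, \textit{Studia Sci. Math. Hungar.}, \textbf{2}(1967), 299-318.

\bibitem{hat} F. HANSEN and J. TOMIYAMA, Differential Analysis of Matrix Convex Functions, \textit{Linear Algebra Appl.}, \textbf{420}(2007), 102-116.

\bibitem{hei} O. HEIN\"{A}VAARA, Characterizing Matrix Monotonicity of Fixed Order on General Sets, preprint, 2019.

\bibitem{kom} J. K\"{O}RNER and K. MARTON, Comparison of Two Noisy Channels, in: \textit{Topics in Information Theory}, North-Holland, Amsterdam, 1977, 411-423.

\bibitem{map} A. MAKUR and Y. POLYANSKIY, Comparison of Channels: Criteria for Domination by a Symmetric Channel, \textit{IEEE Trans. Inform. Theory}, \textbf{64}(2018), 5704-5725. arXiv:1609.06877.

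\bibitem{maz} A. MAKUR and L. ZHENG, Linear Bounds between Contraction Coefficients for $f$-Divergences, arXiv:1510.01844.

\bibitem{orp} O. ORDENTLICH and Y. POLYANSKIY, Strong Data Processing Constant is Achieved by Binary Inputs, \textit{IEEE Trans. Inform. Theory}, \textbf{68}(2022), 1480-1481. arXiv:2010.01987.

\bibitem{pow} Y. POLYANSKIY and Y. WU, Strong Data-Processing Inequalities for Channels and Bayesian Networks, in: \textit{Convexity and Concentration}, Springer, New York, 2017, 211-249.

\bibitem{rag} M. RAGINSKY, Strong Data Processing Inequalities and $\Phi$-Sobolev Inequalities for Discrete Channels, \textit{IEEE Trans. Inform. Theory}, \textbf{62}(2016), 3355-3389.

\bibitem{sib} R. SIBSON, Information Radius, \textit{Z. Wahrsch. Verw. Gebiete}, \textbf{14}(1969), 149-160.

\bibitem{tan} I.J. TANEJA, On Mean Divergence Measures, arXiv:math/0501298, 2005.

\end{thebibliography}
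\end{document}
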